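\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,paralist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{\textsc{Optimal Online Estimation of Spot Volatility with Finite Memory}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Figueroa-L\'opez and Li observed that the exponential kernel estimator of spot volatility can be updated online from a single stored number. We determine how far this memory requirement can be reduced. We consider all estimators that read $n$ returns in order, retain one of $S$ states between returns, and have free access to the time index. There is no leverage, jump component or microstructure noise. The variance satisfies moment and non-degeneracy conditions with a known smoothness index $\gamma\in(0,2)$, which cover the Heston model and log-normal fractional models. For all $n$, $S$ and $1\le p<\infty$, we find the smallest integrated $L^p$ risk up to factors independent of $n$ and $S$. In the Brownian case, the smallest integrated mean squared error is of order
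\[
\max\{S^{-2},\ n^{-3/8}S^{-1/4},\ n^{-1/2}\}.
\]
For every $\gamma$, an estimator with the optimal convergence rate must store twice as many bits as it gets right, up to an additive constant. A randomly rounded exponential recursion, applied to a one-bit transform of the returns, meets this bound. With less memory, the optimal order is attained by an estimator that periodically discards its own last digits in order to recompute them.
\end{abstract}

\section{Introduction}

Spot volatility is often needed in real time. Returns arrive one by one, and each of them calls for a new estimate. In this situation the size of the summary carried from one return to the next matters alongside the statistical error.

Kernel estimators of spot volatility were developed by Foster and Nelson \cite{FN}, Fan and Wang \cite{FW} and Kristensen \cite{Kr}. Figueroa-L\'opez and Li \cite{FL} considered variance processes whose increments over a time $h$ have mean square of order $h^\gamma$. They showed that the best bandwidth gives a mean squared error (MSE), and an integrated mean squared error (IMSE), of order $n^{-\gamma/(\gamma+1)}$, and that the exponential kernel is the best kernel when $\gamma=1$. In their Section 4.2, they also noted that its one-sided version can be updated with $O(1)$ time and space, whereas a general kernel requires a whole window of returns. Later work has extended the statistical theory to leverage, jumps and noise \cite{FLW,BFZ}. The statement about space, however, counts real numbers, and a real number can encode the entire sample. To our knowledge, the number of \emph{bits} needed to follow the volatility has not been determined.

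Inference with finitely many memory states has mainly been studied for a parameter that does not move; see the survey \cite{BOS}. For time-invariant rules and unlimited data, the minimax MSE for the bias of a coin is of order $1/S$ with $S$ states (Samaniego \cite{Sa}, Leighton and Rivest \cite{LR}). Jain and Tyagi \cite{JT} explained the gap to the quantization error $S^{-2}$ by noting that only a small share of the states can serve a given parameter value. Rules that may consult the time index are much more powerful, as Cover \cite{Co} showed. For such rules, Braverman, Garg and Zamir \cite{BGZ} proved that detecting the sign of a bias $n^{-c}$ from $n$ tosses takes $O(\log n)$ states if $c<1/3$ and polynomially many if $c>1/3$. Recently, Wu, Wang and Deng \cite{WWD} obtained upper and lower bounds for streaming estimation of a fixed Gaussian mean vector under a constraint on the number of states. Volatility estimation adds a difficulty to these problems. The target keeps moving, so the same states must hold a good estimate and, simultaneously, collect the evidence for the next one.

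In this work we find the resulting trade-off, under Assumptions \ref{A1}--\ref{A3} below. These assumptions exclude leverage and require moment bounds and some local randomness of the variance. Let $1\le p<\infty$ and $\alpha=p/(p+1)$. We prove that the smallest integrated $L^p$ risk of an $S$-state estimator with access to the time index is of exact order
\begin{equation}\label{rate}
\varepsilon_{n,S}:=\max\Big\{S^{-1},\ (nS^{\alpha})^{-\gamma/(2+2\gamma+2\alpha\gamma)},\ n^{-\gamma/(2+2\gamma)}\Big\}.
\end{equation}
The lower bound holds in each single model, even when that model is known to the statistician. The estimator that attains it uses no feature of the model other than $\gamma$. For the Heston model without leverage, the smallest IMSE is therefore of order
\begin{equation}\label{heston}
\begin{cases}
S^{-2}, & S\le n^{3/14},\\
n^{-3/8}S^{-1/4}, & n^{3/14}\le S\le n^{1/2},\\
n^{-1/2}, & S\ge n^{1/2}.
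\end{cases}
\end{equation}

One consequence is that the rate of \cite{FL} requires of order $n^{\gamma/(\gamma+1)}$ states. This is the square of the number of volatility levels that can be told apart. We show that a rounded version of the exponential recursion needs no more, and it does not use the time index. Thus no rate-optimal method saves more than a bounded number of bits over it. A second consequence is that MSE and IMSE, which lead to the same rates in \cite{FL}, separate under a memory constraint. If the estimate is wanted at only one prescribed time, half as many bits are necessary and sufficient. The latter is essentially a static result, of the type studied in \cite{WWD}, and we include it as a benchmark.

The middle regime in \eqref{heston} is not the one suggested by the static theory. Our two-point testing bound, with all $S$ states counted, gives only $(nS)^{-2/5}$. Dividing the states evenly among the volatility levels would suggest $(nS)^{-1/3}$, and this is false as a lower bound. The reason is that an estimator can accept a large error for a short time and, during that time, let many levels share the same working states. The exponent $p/(p+1)$ measures what the loss function charges for this sharing.

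Section 2 defines the estimators and states the assumptions. Section 3 proves the lower bound, and Section 4 constructs estimators that attain it. Section 5 returns to the exponential kernel. Two technical proofs are given in the appendix.

\section{Online Estimators and Assumptions}

\subsection{Framework and Estimators}

The log price follows
\begin{equation}\label{model}
dX_t=\mu(V_t)\,dt+\sqrt{V_t}\,dB_t,\qquad 0\le t\le T,
\end{equation}
where $B$ is a Brownian motion and $V=\sigma^2$ is the spot variance. It is observed at $t_i=i\Delta$, with $\Delta=T/n$. We write $Y_i=\Delta^{-1/2}(X_{t_i}-X_{t_{i-1}})$ for the normalized returns.

An \emph{$S$-state online estimator} has a memory $M_i$ with values in a set of at most $S$ elements, starts from a fixed $M_0$, and evolves according to
\begin{equation}\label{machine}
M_i=F_i(M_{i-1},Y_i,U_i),\qquad \widehat V_t=\Psi_i(M_i)\quad\text{for } t_i\le t<t_{i+1}.
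\end{equation}
The $U_i$ are i.i.d.\ uniform on $[0,1)$ and independent of $(V,B)$. The deterministic measurable maps $F_i$ and $\Psi_i$ are arbitrary. In particular, the time index is not charged to the memory. The estimator is \emph{time-invariant} if these maps do not depend on $i$.

As in \cite{FL}, we remove the initial boundary effect by integrating over a fixed interval $[a,b]$, here with $0<a<b\le T$. For $1\le p<\infty$ and a fixed $\tau\in(a,b]$, let
\[
R_p(\widehat V)=\Big(\int_a^b\E|\widehat V_t-V_t|^p\,dt\Big)^{1/p},\qquad
\mathrm{MSE}_\tau(\widehat V)=\E(\widehat V_\tau-V_\tau)^2 .
\]
The IMSE is $R_2^2$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The positive constants $c$, $C$ and $C_q$ may change from line to line. They may depend on the model and on $T,a,b,\tau,p$, but never on $n$, $S$ or the estimator.

\subsection{Assumptions on the Volatility Process}

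We keep the non-leverage condition of \cite{FL}.

\begin{assumption}\label{A1}
$V$ is continuous, non-negative and independent of $B$. The function $\mu$ is Lipschitz.
\end{assumption}

Given $V$, the returns are then independent, with
\begin{equation}\label{cond}
Y_i\sim N(\bar\mu_i,v_i),\qquad \bar\mu_i=\Delta^{-1/2}\int_{t_{i-1}}^{t_i}\mu(V_u)\,du,\qquad v_i=\Delta^{-1}\int_{t_{i-1}}^{t_i}V_u\,du .
\end{equation}
Fix $\gamma\in(0,2)$. The next condition is used only for the upper bounds.

\begin{assumption}\label{A2}
For every $q\ge1$, $\|V_0\|_q<\infty$ and $\|V_t-V_s\|_q\le C_q|t-s|^{\gamma/2}$ for $s,t\in[0,T]$.
\end{assumption}

For an interval $I\subset[0,T]$, Kolmogorov's continuity criterion, applied after rescaling $I$ to unit length, gives
\begin{equation}\label{osc}
\|\osc_IV\|_q\le C_q|I|^{\gamma/2},\qquad \osc_IV:=\sup_{s,t\in I}|V_t-V_s|.
\end{equation}
In particular, $V^*:=\sup_{t\le T}V_t$ has all moments.

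A lower bound in a single model requires some randomness, since a known deterministic volatility can be reported without error. We ask that a bump of the natural size can be added to the path without making it implausible. This condition is used only for the lower bounds.

\begin{assumption}\label{A3}
There are $\kappa\ge1$ and $h_0>0$ with the following property. Whenever $[t,t+h]\subset[a,b]$ and $0<h\le h_0$, there is a pair $(V^+,V^-)$ of continuous processes on $[0,T]$, defined on some probability space, such that:
\begin{compactenum}[(i)]
\item the laws of $V^+$ and $V^-$ on $C[0,T]$ are each at most $\kappa$ times the law of $V$;
\item $V^+=V^-$ on $[0,t]$, while $V^\pm\ge1/\kappa$ and $|V^+-V^-|\le\kappa h^{\gamma/2}$ on $[0,T]$;
\item $|V^+-V^-|\ge h^{\gamma/2}/\kappa$ on $[t+h/2,t+h]$;
\item $\PP(|V^\pm_u-x|\le r)\le\kappa r$ for all $u\in[a,b]$, $x\in\mathbb R$ and $r>0$.
\end{compactenum}
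\end{assumption}

\subsection{Common Volatility Processes}

The main stochastic examples of \cite{FL} satisfy these conditions, and so do rough fractional models. The proof is in the appendix.

\begin{proposition}\label{examples}
Assumptions \ref{A2} and \ref{A3} hold in each of the following cases.
\begin{compactenum}[(a)]
\item $\gamma=1$ and $V$ is a non-negative solution of $dV_t=f(V_t)dt+g(V_t)dW_t$, with $W$ a Brownian motion and $V_0=v_0>0$ deterministic. The coefficients have at most linear growth, $f$ is $C^1$ and $g$ is $C^2$ near $v_0$, and $g(v_0)>0$.
\item $V=f(Z)$, where $Z$ is a fractional Brownian motion (fBM) or a centered stationary fractional Ornstein--Uhlenbeck (fOU) process with Hurst index $\gamma/2$. The function $f\ge0$ is $C^1$, with $|f'(z)|\le Ce^{C|z|}$, $f(0)>0$ and $f'(0)\ne0$.
\end{compactenum}
\end{proposition}

Case (a) includes the Heston model, and case (b) includes $V=v_0e^{Z}$.

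\section{Lower Bounds for the Estimation Error}

In this section, Assumptions \ref{A1} and \ref{A3} are in force. We first bound the information that a finite memory can accumulate. We then apply the bound to a bump hidden in the volatility path.

\subsection{A Preliminary Inequality}

The following lemma says that an update of a posterior mean can be accumulated only to the extent that it exceeds a multiple of the probability of the current state. The cubic dependence on the signal size to which it leads is the phenomenon behind the threshold $1/3$ of \cite{BGZ}. For our purpose it is essential that each state is weighted by its probability, and that unbounded observations are allowed.

\begin{lemma}\label{key}
Let $\theta\in L^2$, let $M_0,\dots,M_N$ take finitely many values, and let $\mathcal H_i\supset\sigma(M_{i-1},M_i)$ be $\sigma$-fields. Put
\[
\theta_i=\E[\theta\mid M_i],\qquad \eta_i=\E[\theta\mid\mathcal H_i]-\theta_{i-1},\qquad P_i=\sum_s\PP(M_i=s)1_{\{M_i=s\}} .
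\]
If $\theta_0=0$, then for every $\lambda>0$,
\[
\|\theta_N\|_2\le2\lambda+\Big(\sum_{i=1}^N\E\big(|\eta_i|-\lambda P_{i-1}\big)_+^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $Q(x)=2\lambda x(1-x)$. Let $\mathcal C$ be the set of integrable random variables $Z$ such that $|\E[Z1_A]|\le Q(\PP(A))$ for every event $A$. We need three properties of $\mathcal C$.

(a) If $Z\in\mathcal C$, then $|Z|\le2\lambda$ a.s. This follows by taking $A=\{\pm Z>2\lambda\}$.

(b) $\mathcal C$ is stable under conditional expectation. Indeed, for a $\sigma$-field $\mathcal G$ and $\phi=\PP(A\mid\mathcal G)$, the concavity of $Q$ gives
\[
\big|\E[\E[Z\mid\mathcal G]1_A]\big|=|\E[Z\phi]|\le\int_0^1\big|\E[Z1_{\{\phi>u\}}]\big|\,du\le\int_0^1Q(\PP(\phi>u))\,du\le Q(\PP(A)).
\]

(c) Let $(B_s)$ be a finite partition with $x_s=\PP(B_s)>0$, and let $Z\in\mathcal C$ be constant on each $B_s$. Suppose that, on each $B_s$, the variable $D$ has conditional mean zero and takes values in an interval of length $2\lambda x_s$. Then $Z+D\in\mathcal C$.

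To prove (c), fix $A$ and put $c_s=\PP(A\mid B_s)$. Using auxiliary randomness, form a union $A'$ of cells by including each $B_s$ independently with probability $c_s$. The number $\PP(A')$ has mean $\PP(A)$ and variance $\Sigma=\sum_sx_s^2c_s(1-c_s)$, and $\E[Z1_{A'}]$ has mean $\E[Z1_A]$. Averaging the inequality $|\E[Z1_{A'}]|\le Q(\PP(A'))$ yields
\[
|\E[Z1_A]|\le Q(\PP(A))-2\lambda\Sigma .
\]
On the other hand,
\[
|\E[D1_A]|=\Big|\sum_{s:\,0<c_s<1}x_sc_s(1-c_s)\big(\E[D\mid B_s\cap A]-\E[D\mid B_s\setminus A]\big)\Big|\le2\lambda\Sigma .
\]
Adding the two bounds proves (c).

We now define $\sigma(M_i)$-measurable variables $Z_i\in\mathcal C$, starting from $Z_0=0$. Let $\bar\eta_i$ be $\eta_i$ clipped to $[-\lambda P_{i-1},\lambda P_{i-1}]$, and set
\[
D_i=\bar\eta_i-\E[\bar\eta_i\mid M_{i-1}],\qquad Z_i=\E[Z_{i-1}+D_i\mid M_i].
\]
Then $Z_i\in\mathcal C$ by (c) and (b). Since $\E[\eta_i\mid M_{i-1}]=0$, the variable $\eta_i-D_i$ equals $\eta_i-\bar\eta_i$ minus its conditional mean given $M_{i-1}$. Jensen's inequality and orthogonality therefore give
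\[
\|\theta_i-Z_i\|_2^2\le\|(\theta_{i-1}-Z_{i-1})+(\eta_i-D_i)\|_2^2\le\|\theta_{i-1}-Z_{i-1}\|_2^2+\|\eta_i-\bar\eta_i\|_2^2 .
\]
We sum over $i$, note that $|\eta_i-\bar\eta_i|=(|\eta_i|-\lambda P_{i-1})_+$, and apply (a) to $Z_N$.
\end{proof}

\subsection{Derivation of the Lower Bound}

Fix an $S$-state online estimator. Take a block $[t,t+h]$ as in Assumption \ref{A3}, with $\beta:=h^{\gamma/2}\le1$. Let $\mathcal V=(V^+,V^-)$ be the associated pair and let $\theta$ be an independent uniform sign. Denote by $\tP$ the probability under which the returns are generated by \eqref{model} with $V=V^\theta$. By Assumptions \ref{A1} and \ref{A3}(i),
\begin{equation}\label{dom}
\tE|\widehat V_u-V_u|^p\le\kappa\,\E|\widehat V_u-V_u|^p,\qquad u\in[a,b].
\end{equation}

\subsubsection*{Step 1. The quantization error}

The estimate $\widehat V_u$ has at most $S$ possible values. By (iv), $\tP(|\widehat V_u-V_u|\le r)\le\kappa Sr$. Taking $r=1/(2\kappa S)$ and using \eqref{dom}, we get
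\begin{equation}\label{quant}
\E|\widehat V_u-V_u|^p\ge cS^{-p},\qquad u\in[a,b].
\end{equation}

\subsubsection*{Step 2. The cost of detecting the bump}

Define
\[
W_i=\sum_s\min\big\{\tP(M_i=s\mid\mathcal V),\,\beta\big\}\le1 .
\]
Suppose that for some $u_0\in[t+h/2,t+h]$,
\begin{equation}\label{accurate}
\tP\big(|\widehat V_{u_0}-V_{u_0}|\ge\beta/(2\kappa)\big)\le1/4 .
\end{equation}
With $i_0=\lfloor t/\Delta\rfloor$ and $j=\lfloor u_0/\Delta\rfloor$, we claim that
\begin{equation}\label{cost}
1\le C\beta^2\sum_{i=i_0}^{j-1}\tE W_i .
\end{equation}

By (iii) and \eqref{accurate}, choosing whichever of $V^\pm_{u_0}$ is closer to $\widehat V_{u_0}$ recovers $\theta$ with probability at least $3/4$. Hence $\tE\big|\tE[\theta\mid\mathcal V,M_j]\big|\ge1/2$. By (ii), $M_{i_0}$ is independent of $\theta$ given $\mathcal V$. We apply Lemma \ref{key} conditionally on $\mathcal V$ to $M_{i_0},\dots,M_j$, with $\mathcal H_i=\sigma(M_{i-1},Y_i,U_i)$ and $\lambda=1/8$. Taking expectations and using Jensen's inequality gives
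\begin{equation}\label{sixteenth}
\frac1{16}\le\sum_{i=i_0+1}^{j}\tE\big(|\eta_i|-P_{i-1}/8\big)_+^2 .
\end{equation}

Condition on $\mathcal V$, and let $f_\pm$ be the normal densities \eqref{cond} of $Y_i$ for $\theta=\pm1$. Given $\theta$, the return $Y_i$ is independent of $(M_{i-1},U_i)$. Bayes' formula yields
\[
\eta_i=\frac{(1-\theta_{i-1}^2)(f_+-f_-)}{(1+\theta_{i-1})f_++(1-\theta_{i-1})f_-}(Y_i),
\]
and consequently
\[
|\eta_i|\le2\,\frac{|f_+-f_-|}{f_++f_-}(Y_i)\le\Big|\log\frac{f_+}{f_-}(Y_i)\Big| .
\]
By (ii) and the Lipschitz property of $\mu$, the two variances are at least $1/\kappa$, and both the variances and the means differ by at most $C\beta$. Under either density, the log-likelihood ratio is thus a quadratic polynomial in a standard normal variable, with coefficients bounded by $C\beta$. It follows that $\tE[|\eta_i|^3\mid\mathcal V,M_{i-1}]\le C\beta^3$.

For $x>0$, we have $x(|\eta|-x/8)_+^2\le\min\{x\eta^2,8|\eta|^3\}$. A state of conditional probability $x$ therefore contributes at most $C\beta^2\min\{x,\beta\}$ to $\tE[(|\eta_i|-P_{i-1}/8)_+^2\mid\mathcal V]$. Summing over the states in \eqref{sixteenth} proves \eqref{cost}.

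\subsubsection*{Step 3. The states available at a given volatility level}

Let $u\in[t_i,t_{i+1})\cap[a,b]$ and $r>0$. Call a state $s$ \emph{near} if $\Psi_i(s)$ is within $r$ of $V_u^+$ or of $V_u^-$. By (iv), the expected number of near states is at most $2\kappa Sr$, and each contributes at most $\beta$ to $W_i$. In any other state the estimation error exceeds $r$. Markov's inequality now gives
\begin{equation}\label{supply}
\tE W_i\le2\kappa\beta Sr+r^{-p}\,\tE|\widehat V_u-V_u|^p .
\end{equation}

\subsubsection*{Step 4. Choice of the block}

Let $R=R_p(\widehat V)$, which is positive by \eqref{quant}. Set
\[
\beta=2\kappa\Big(\frac{16\kappa}{b-a}\Big)^{1/p}R,\qquad h=\beta^{2/\gamma}.
\]
We want to prove $R\ge c\,\varepsilon_{n,S}$. Since $\varepsilon_{n,S}\le1$, we may assume that $\beta$ is below any fixed positive constant. Then $[a,b]$ contains at least $(b-a)/(2h)$ non-overlapping blocks of length $h\le h_0$. Choose one with the smallest integrated error. By \eqref{dom}, it satisfies
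\begin{equation}\label{block}
\frac1h\int_t^{t+h}\tE|\widehat V_u-V_u|^p\,du\le\frac{2\kappa R^p}{b-a}=\frac18\Big(\frac\beta{2\kappa}\Big)^p .
\end{equation}
At some $u_0$ in the second half of this block, the integrand is at most $\frac14(\beta/(2\kappa))^p$. Thus \eqref{accurate} holds, and so does \eqref{cost}.

For $i_0<i<j$, the interval $[t_i,t_{i+1})$ lies inside the block, so there are at most $h/\Delta$ such indices. Averaging \eqref{supply} over each of these intervals and using \eqref{block}, we find
\[
\sum_{i_0<i<j}\tE W_i\le\frac h\Delta\min\big\{1,\ 2\kappa\beta Sr+(\beta/r)^p\big\}.
\]
For $r=\beta(\beta^2S)^{-1/(p+1)}$, both $\beta Sr$ and $(\beta/r)^p$ equal $(\beta^2S)^\alpha$. The term $i=i_0$ contributes at most $C\beta^2\le1/2$ to \eqref{cost}. Hence
\[
1\le Cn\beta^{2+2/\gamma}\min\{1,(\beta^2S)^\alpha\}.
\]
Solving for $\beta$ gives the last two terms of \eqref{rate}, and \eqref{quant} gives the first.

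For the error at time $\tau$, take $p=2$, $\beta=4\kappa^{3/2}\,\mathrm{MSE}_\tau^{1/2}$ and the block $[\tau-h,\tau]$, again with $h=\beta^{2/\gamma}$ and $\beta$ small. By \eqref{dom}, condition \eqref{accurate} holds at $u_0=\tau$. Then \eqref{cost} and $W_i\le1$ give $1\le Cn\beta^{2+2/\gamma}$, which we combine with \eqref{quant}. We have proved the following result.

\begin{theorem}\label{lower}
Under Assumptions \ref{A1} and \ref{A3}, for each $1\le p<\infty$ there is $c>0$ such that, for all $n,S\ge1$, every $S$-state online estimator satisfies
\[
R_p(\widehat V)\ge c\,\varepsilon_{n,S},\qquad \mathrm{MSE}_\tau(\widehat V)\ge c\max\{S^{-2},n^{-\gamma/(\gamma+1)}\}.
\]
\end{theorem}

\section{Construction of Optimal Estimators}

In this section, Assumptions \ref{A1} and \ref{A2} are in force. We reduce each return to one bit and build a routine that estimates the current volatility from scratch. We then schedule this routine so that many volatility levels can share its states.

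\subsection{Reduction to Binary Observations}

Let
\begin{equation}\label{bits}
\xi_i=1_{\{U_i\le\frac12\exp(-Y_i^2/2)\}},\qquad \pi(t)=\frac1{2\sqrt{1+V_t}}\in(0,\tfrac12],\qquad w(x)=\frac1{4x^2}-1,
\end{equation}
so that $V_t=w(\pi(t))$. By \eqref{cond}, the $\xi_i$ are independent given $V$, with means
\[
\pi_i=\frac1{2\sqrt{1+v_i}}\exp\Big(-\frac{\bar\mu_i^2}{2(1+v_i)}\Big).
\]
If an interval $I\subset[0,T]$ contains both $t$ and $[t_{i-1},t_i]$, then
\begin{equation}\label{omega}
|\pi_i-\pi(t)|\le\omega(I):=\osc_IV+\Delta\sup_{u\le T}\mu(V_u)^2,\qquad \|\omega(I)\|_q\le C_q|I|^{\gamma/2}.
\end{equation}
The last bound uses \eqref{osc} and $\Delta\le|I|\le T$.

To return to the scale of $V$, suppose that $x\ge\beta>0$, $\Xi\ge1+|x-\pi(t)|/\beta$ and $K\ge0$. Then
\begin{equation}\label{back}
|w(y)-V_t|\le4(1+K)\,\beta\,\Xi^4(1+V^*)^{3/2}\qquad\text{for all }y\in[x,x+K\beta].
\end{equation}
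Indeed, $\pi(t)/y\le\pi(t)/x\le\Xi$. Hence $|w'|\le\Xi^3/(2\pi(t)^3)$ between $y$ and $\pi(t)$, while $|y-\pi(t)|\le(1+K)\beta\Xi$.

\subsection{Computing the Last Digit First}

Accuracy $\beta$ requires about $\beta^{-2}$ bits $\xi_i$, and their sum has about $\beta^{-2}$ possible values. The next lemma uses only $O(1/\beta)$ states. It works with modular sums and recovers the binary digits in increasing order of significance. This order of recovery is borrowed from Kitaev's phase estimation procedure \cite{Ki}. The proof is in the appendix.

\begin{lemma}\label{digits}
Let $\beta=2^{-d}$ for an integer $d\ge1$. There is a deterministic time-dependent routine with at most $3/\beta$ states that reads $L=2\beta^{-2}$ bits and returns a value $x\in\{\beta,2\beta,\dots,\frac12\}$, with the following property. If the bits are independent with means $\pi_1,\dots,\pi_L$, there is a random variable $\zeta\ge0$ such that
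\[
|x-\pi|\le32\max_i|\pi_i-\pi|+\beta\zeta\qquad\text{for all }\pi\in[0,\tfrac12].
\]
For every $q\ge1$, $\|\zeta\|_q$ is bounded by a constant that depends only on $q$.
\end{lemma}

\subsection{Sharing the Working States}

The estimator has three parameters: $\beta=2^{-d}$ and two positive integers $J$ and $K$. Divide the returns into \emph{cycles}, each made of $J$ consecutive \emph{slots} of $L=2\beta^{-2}$ returns. A cycle lasts $h=JL\Delta$. To a value $x\in\{\beta,\dots,\frac12\}$ assign the \emph{group} $G(x)=\lceil x/(K\beta)\rceil$.

At the start of a cycle the memory holds such a value $x$; in the first cycle we take $x=\beta$. Let $j\in\{1,\dots,J\}$ satisfy $j\equiv G(x)\pmod J$. The estimator proceeds as follows.
\begin{compactenum}[(1)]
\item Before slot $j$, it keeps $x$ and reports $w(x)$.
\item During slot $j$, it forgets $x$, keeps only $G(x)$, and reports $w(K\beta G(x))$. Meanwhile it runs the routine of Lemma \ref{digits} on the bits \eqref{bits} of that slot.
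\item At the end of slot $j$, it stores the output $x'$ of the routine. It reports $w(x')$ for the rest of the cycle, and $x'$ is the starting value of the next cycle.
\end{compactenum}

\subsubsection*{Step 1. The number of states}

Phases (1) and (3) each need $1/(2\beta)$ states. In phase (2), the time index reveals $G(x)$ modulo $J$, which leaves at most $1+1/(2JK\beta)$ possible groups. Each is paired with at most $3/\beta$ states of the routine. The number of states needed at any one time is therefore at most
\begin{equation}\label{states}
\frac4\beta+\frac3{2JK\beta^2}.
\end{equation}
Since $F_i$ and $\Psi_i$ may depend on $i$, the same labels can be reused at different times.

\subsubsection*{Step 2. The error}

Suppose that $h\le4T\beta^{2/\gamma}\le a$, so that the first cycle ends by time $a$. Consider a later cycle, and let $I$ be its union with the preceding one, intersected with $[0,T]$. Given $V$ and the bits before a cycle, the slot used in that cycle is determined and its bits are independent. Lemma \ref{digits} thus applies conditionally to the two runs that produce $x$ and $x'$. Let $\zeta$ and $\zeta'$ be the corresponding variables, with $\zeta'=0$ if the second run is unfinished at time $T$, and put
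\[
\Xi=1+32\,\omega(I)/\beta+\zeta+\zeta' .
\]
By \eqref{omega}, $\|\Xi\|_q\le C_q$ for all $q$. Moreover, $x$ and (when defined) $x'$ are within $(\Xi-1)\beta$ of $\pi(t)$ for every $t\in I$.

We apply \eqref{back} with $K$ replaced by $0$ in phases (1) and (3), and with $y=K\beta G(x)$ in phase (2). On every path, phase (2) lasts at most $h/J$. The integral of $|\widehat V_t-V_t|^p$ over the part of the cycle in $[0,T]$ is therefore at most
\[
Ch\beta^p\,(1+K^p/J)\,\Xi^{4p}(1+V^*)^{3p/2}.
\]
Taking expectations, using H\"older's inequality and summing over the cycles, we obtain
\begin{equation}\label{error}
R_p(\widehat V)^p\le C\beta^p(1+K^p/J).
\end{equation}

\subsubsection*{Step 3. Selection of the parameters}

Let $\beta$ be the power of $2$ in $[8\varepsilon_{n,S},16\varepsilon_{n,S})$. If $\beta>1/2$ or $4T\beta^{2/\gamma}>a$, then $\varepsilon_{n,S}\ge c$ and the estimator $\widehat V\equiv0$ has risk at most $C\varepsilon_{n,S}$. Otherwise, take
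\[
J=\lceil n\beta^{2+2/\gamma}\rceil,\qquad K=\lceil J^{1/p}\rceil .
\]
The third term of \eqref{rate} gives $n\beta^{2+2/\gamma}\ge1$. Hence $J\le2n\beta^{2+2/\gamma}$ and $h\le4T\beta^{2/\gamma}$. As $K^p\le2^pJ$, the bound \eqref{error} shows that $R_p(\widehat V)\le C\beta$.

The first term of \eqref{rate} gives $4/\beta\le S/2$. The second gives $n\beta^{2+2/\gamma}(\beta^2S)^\alpha\ge8^{2\alpha}$. Since $1+1/p=1/\alpha$, it follows that
\[
JK\ge(n\beta^{2+2/\gamma})^{1/\alpha}\ge\frac{64}{\beta^2S}.
\]
Thus \eqref{states} is at most $S/2+3S/128\le S$.

For estimation at the single time $\tau$, let $\varepsilon=\max\{S^{-1},n^{-\gamma/(2\gamma+2)}\}$ and let $\beta$ be the power of $2$ in $[4\varepsilon,8\varepsilon)$. As before, we may assume that $\beta\le1/2$ and $4T\beta^{2/\gamma}\le a$. Then $(L+1)\Delta\le4T\beta^{2/\gamma}<\tau$. Run the routine once, on the last $L$ returns observed by time $\tau$, and report $w(x)$. This uses at most $3/\beta\le S$ states. Lemma \ref{digits}, \eqref{omega} and \eqref{back} give $\mathrm{MSE}_\tau\le C\beta^2$.

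Together with Theorem \ref{lower}, this proves our main result.

\begin{theorem}\label{main}
Under Assumptions \ref{A1}--\ref{A3}, for each $1\le p<\infty$ there are $c,C>0$ such that, for all $n,S\ge1$,
\[
c\,\varepsilon_{n,S}\le\inf_{\widehat V}R_p(\widehat V)\le C\varepsilon_{n,S},
\]
\[
c\max\{S^{-2},n^{-\gamma/(\gamma+1)}\}\le\inf_{\widehat V}\mathrm{MSE}_\tau(\widehat V)\le C\max\{S^{-2},n^{-\gamma/(\gamma+1)}\}.
\]
Both infima are over the $S$-state online estimators \eqref{machine}. The upper bounds are attained by estimators that depend on the model only through $\gamma$. The second of these estimators also depends on $\tau$.
\end{theorem}

Taking $\gamma=1$ and $p=2$ gives \eqref{heston}.

\begin{remark}
In the middle regime, $J$ is of order $(\beta^2S)^{-\alpha}$. The width $K\beta$ of a group is then of order $\beta(\beta^2S)^{-1/(p+1)}$, which is the radius $r$ that optimizes \eqref{supply}. The errors are of order $\beta$ most of the time, and may reach order $r$ during a fraction of order $(\beta/r)^p$ of it. This is why the exponent in \eqref{rate} depends on $p$, although the rate without a memory constraint does not.
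\end{remark}

\section{Memory Optimality of the Exponential Kernel}

We now show that the time index is not needed to reach the rate of \cite{FL} with the smallest order of memory. For $S\ge2$, let $m=\min\{S-1,\lceil n^{\gamma/(\gamma+1)}\rceil\}$ and $M_0=0$, and set
\begin{equation}\label{ewma}
M_i=\big\lfloor(1-1/m)M_{i-1}+\xi_i+U_i'\big\rfloor,\qquad \Psi(M_i)=w\big(\max\{M_i/m,\,m^{-1/2}\}\big).
\end{equation}
Here $U_i'$ is a second independent uniform variable. This fits \eqref{machine}, because two independent uniform variables can be extracted from one. The state stays in $\{0,\dots,m\}$.

Up to unbiased rounding, $M_i/m$ follows the exponential recursion of \cite[Section 4.2]{FL}, with a bandwidth of order $m\Delta$, applied to the bits $\xi_i$. Randomized counters of this kind go back to \cite{Sa,LR} for a constant parameter.

\begin{proposition}\label{exp}
Under Assumptions \ref{A1} and \ref{A2}, the time-invariant estimator \eqref{ewma} satisfies, for each $1\le p<\infty$ and all $n\ge1$, $S\ge2$,
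\[
\sup_{t\in[a,b]}\|\widehat V_t-V_t\|_p\le C\max\{S^{-1/2},n^{-\gamma/(2\gamma+2)}\}.
\]
\end{proposition}

\begin{proof}
Given $V$, the variables $D_j=M_j-(1-1/m)M_{j-1}-\pi_j$ are martingale differences bounded by $2$. Let $t\in[a,b]$, $i=\lfloor t/\Delta\rfloor$ and $c_j=m^{-1}(1-1/m)^{i-j}$. Then
\[
\frac{M_i}m-\pi(t)=\sum_{j=1}^ic_jD_j+\sum_{j=1}^ic_j(\pi_j-\pi(t))-(1-1/m)^i\pi(t).
\]
Since $\sum_jc_j^2\le1/m$, Azuma's inequality bounds the $L^q$ norm of the first sum by $C_qm^{-1/2}$. By \eqref{omega} and Jensen's inequality, the norm of the second is at most
\[
C_q\sum_jc_j\big((i-j+2)\Delta\big)^{\gamma/2}\le C_q(m\Delta)^{\gamma/2}.
\]
The last term is bounded by $m/(i+1)\le m\Delta/a\le C(m\Delta)^{\gamma/2}$. Our choice of $m$ ensures that $(m\Delta)^{\gamma/2}\le Cm^{-1/2}$. Thus $x=\max\{M_i/m,m^{-1/2}\}$ satisfies $\|x-\pi(t)\|_q\le C_qm^{-1/2}$ for all $q$. We conclude by \eqref{back}, with $\beta=m^{-1/2}$ and $K=0$, and H\"older's inequality.
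\end{proof}

The ratio of the second term of \eqref{rate} to the third is a positive power of $n^{\gamma/(\gamma+1)}/S$. Theorem \ref{lower} and Proposition \ref{exp} therefore give the following.

\begin{corollary}
Under Assumptions \ref{A1}--\ref{A3}, let $1\le p<\infty$. There are $S_n$-state online estimators with $R_p=O(n^{-\gamma/(2\gamma+2)})$ if and only if
\[
\liminf_{n\to\infty}S_n\,n^{-\gamma/(\gamma+1)}>0 .
\]
In that case, the exponential recursion \eqref{ewma} attains this rate.
\end{corollary}

An error of order $n^{-\gamma/(2\gamma+2)}$ corresponds to $\frac{\gamma}{2\gamma+2}\log_2n+O(1)$ correct binary digits. By the corollary, maintaining it over time takes $\frac{\gamma}{\gamma+1}\log_2n+O(1)$ bits of memory.

\begin{remark}
The lower bounds apply in particular to time-invariant estimators. When $S$ is of smaller order than $n^{\gamma/(\gamma+1)}$, however, the estimator of Section 4 uses the time index, and we do not determine the best time-invariant risk. It lies between constant multiples of $\varepsilon_{n,S}$ and $S^{-1/2}$. We have not attempted to optimize any of the constants.
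\end{remark}

\appendix
\section{Proofs}

\subsubsection*{Proof of Proposition \ref{examples}}

Recall that an fBM, and a stationary fOU process (see \cite{CKM}), can be written as
\[
Z_u=\int_{\mathbb R}(e^{iux}-\chi)\sqrt{s(x)}\,\mathcal W(dx),
\]
where $\mathcal W$ is a Hermitian Gaussian white noise. For the fBM, $\chi=1$ and $s(x)=c|x|^{-1-\gamma}$. For the fOU process with mean reversion $\lambda>0$, $\chi=0$ and $s(x)=c|x|^{1-\gamma}/(\lambda^2+x^2)$. In both cases $\E(Z_t-Z_u)^2\le C|t-u|^\gamma$. Assumption \ref{A2} follows in case (b) from the mean value theorem and H\"older's inequality. In case (a), it follows from linear growth by the Burkholder--Davis--Gundy and Gronwall inequalities.

We turn to Assumption \ref{A3}, and write $\|Z\|_\infty=\sup_{u\le T}|Z_u|$. We claim that there are $\delta,c>0$ and a positive bi-Lipschitz function $\Phi$ on $[-2\delta,2\delta]$ such that
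\begin{equation}\label{minor}
\PP(V\in A)\ge c\,\PP\big(\|Z\|_\infty\le2\delta,\ \Phi(Z)\in A\big)
\end{equation}
for all Borel sets $A\subset C[0,T]$. In case (b), take $\Phi=f$ and $\delta$ small.

In case (a), let $Z$ be a Brownian motion, which is an fBM with $\gamma=1$. Let $\Phi$ be the local inverse of $v\mapsto\int_{v_0}^vdx/g(x)$, and take $\delta$ small. By It\^o's formula, until it leaves $[-3\delta,3\delta]$, the process $y=\Phi^{-1}(V)$ solves $dy=\Gamma'(y)dt+dW$, where $\Gamma'=(f/g-g'/2)\circ\Phi$ and $\Gamma(0)=0$. Extend $\Gamma$ to a $C^2$ function on $\mathbb R$ with bounded first and second derivatives. The extended equation has a pathwise unique solution. By Girsanov's theorem, its law has density
\[
\exp\Big(\Gamma(y_T)-\frac12\int_0^T(\Gamma'^2+\Gamma'')(y_u)\,du\Big)
\]
with respect to Wiener measure. This density is bounded below on $\{\|y\|_\infty\le2\delta\}$, which proves \eqref{minor}.

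Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $[0,2]$ and equals $1$ on $[1/2,1]$. Let $h_0=\min\{1,\delta^{2/\gamma}\}$. For a block $[t,t+h]$, put $\psi_h(u)=h^{\gamma/2}\psi((u-t)/h)$, and write $\psi_h(u)=\int e^{iux}\widehat\psi_h(x)\,dx$. The real Gaussian variable
\[
N=\int\overline{\widehat\psi_h(x)}\,s(x)^{-1/2}\,\mathcal W(dx)
\]
satisfies $\E[NZ_u]=\psi_h(u)$, because $\psi_h(0)=0$. Moreover,
\[
\E N^2\le Ch^{\gamma+2}\int|\widehat\psi(hx)|^2\big(|x|^{\gamma+1}+|x|^{\gamma-1}\big)\,dx\le C .
\]

Let $E=\{\|Z\|_\infty\le\delta,\ N\le0\}$. By symmetry, $\PP(E)\ge\frac12\PP(\|Z\|_\infty\le\delta)$. This is a positive constant, since a centered Gaussian law on $C[0,T]$ charges every ball around the origin. Under $\PP(\,\cdot\mid E)$, define
\[
V^-=\Phi(Z),\qquad V^+=\Phi(Z+\psi_h).
\]
Properties (ii) and (iii) follow from the choice of $\psi$ and $\Phi$. Property (iv) holds because $\Phi$ is bi-Lipschitz and the variance of $Z_u$ is bounded below on $[a,b]$. Property (i) for $V^-$ follows from \eqref{minor}. For $V^+$, the Cameron--Martin formula gives, for every Borel set $A'$,
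\[
\PP(Z\in A')=\E\big[1_{A'}(Z+\psi_h)\,e^{-N-\E N^2/2}\big]\ge c\,\PP(\{Z+\psi_h\in A'\}\cap E).
\]
We take $A'=\{z:\|z\|_\infty\le2\delta,\ \Phi(z)\in A\}$ and apply \eqref{minor} again. \qed

\subsubsection*{Proof of Lemma \ref{digits}}

Let $\delta_k=2^k\beta$ for $0\le k\le d$. For $k\ge1$, define the integers
\[
N_k=\lceil2^d(2/3)^k\rceil\le2^d,\qquad \ell_k=N_k/\delta_k=2^{d-k}N_k .
\]
The routine has stages $k=1,\dots,d$. It starts from $z_0=0$. After stage $k$, it holds a value $z_k\in\{0,\beta,\dots,\delta_k-\beta\}$, which approximates $\pi$ modulo $\delta_k$.

Stage $k$ consists of $2^{k-1}$ rounds of $\ell_k$ bits, one round for each possible value of $z_{k-1}$. The routine ignores all rounds except the one assigned to its own $z_{k-1}$. During that round, $z_{k-1}$ is determined by the time index and need not be stored. The routine counts the ones modulo $N_k$, which gives the mean $\bar\xi_k$ of the round modulo $\delta_k$. It then takes for $z_k$ whichever of $z_{k-1}$ and $z_{k-1}+\delta_{k-1}$ is closer to $\bar\xi_k$ on the circle $\mathbb R/\delta_k\mathbb Z$, choosing the first in case of a tie. The output is $x=\max\{\beta,\dist(z_d,\mathbb Z)\}$.

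In stage $k$ there are $2^{k-1}$ waiting states, $N_k$ counting states and $2^k$ finished states, hence at most $3/\beta$ in all. The number of bits read is
\[
\sum_{k=1}^d2^{k-1}\ell_k=2^{d-1}\sum_{k=1}^dN_k\le2^{d-1}(2^{d+1}+d)\le L,
\]
and the remaining bits are ignored.

Let $\nu_k$ be the average of $\xi_i-\pi_i$ over the round used in stage $k$. This round is determined by the earlier stages, and $\ell_k\delta_k^2=N_k\delta_k\ge(4/3)^k$. By Hoeffding's inequality,
\[
\PP(|\nu_k|>\delta_k/32)\le2\exp\big(-(4/3)^k/512\big).
\]
Each moment of
\[
\zeta=1+\max\{2^k:\ k=0\text{ or }|\nu_k|>\delta_k/32\}
\]
is therefore bounded, uniformly in $d$ and in the means $\pi_i$.

Fix $\pi\in[0,\frac12]$. Put $\omega=\max_i|\pi_i-\pi|$ and $e_k=\dist(z_k-\pi,\delta_k\mathbb Z)$. Call stage $k$ \emph{good} if $\omega+|\nu_k|\le\delta_k/16$, which implies $|\bar\xi_k-\pi|\le\delta_k/16$. The two candidates for $z_k$ are antipodal on the circle, and one of them is at distance $e_{k-1}$ from $\pi$. At a good stage we thus have two facts.
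\begin{compactenum}[(1)]
\item The chosen candidate is within $\delta_k/4$ of $\bar\xi_k$, so $e_k\le5\delta_k/16$.
\item If $e_{k-1}<3\delta_k/16$, the candidate at distance $e_{k-1}$ from $\pi$ is at distance less than $\delta_k/4$ from $\bar\xi_k$. It is then chosen, and $e_k=e_{k-1}$.
\end{compactenum}
Let $k_*$ be the last stage that is not good, with $k_*=0$ if all are good. If $k_*<d$, then (1) gives $e_{k_*+1}\le5\delta_{k_*+1}/16$. This is less than $3\delta_k/16$ for every $k\ge k_*+2$, so (2) gives $e_d=e_{k_*+1}\le\delta_{k_*}$. If $k_*=d$, the bound $e_d\le\delta_{k_*}=1$ is trivial.

If $k_*\ge1$, then either $\omega$ or $|\nu_{k_*}|$ exceeds $\delta_{k_*}/32$. In all cases, therefore, $\delta_{k_*}\le32\omega+\beta(\zeta-1)$. Finally, $\delta_d=1$ and $\dist(\pi,\mathbb Z)=\pi$, so
\[
|x-\pi|\le\beta+e_d\le32\omega+\beta\zeta . \qquad\qed
\]

\end{document}
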